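# Spurious attractors of accelerated high-index saddle dynamics in three or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated high-index saddle dynamics (A-HiSD) [Y. Luo, X. Zheng and L. Zhang, arXiv:2310.04656] adds heavy ball momentum to the high-index saddle dynamics (HiSD) and converges locally. We ask whether this guarantee becomes global when the Hessian eigenvalues have moduli in $[\mu,L]$ everywhere. In continuous time and with exact eigenvectors, HiSD converges globally on such energies. We show that A-HiSD need not, however strong the damping and however close $L/\mu>1$ is to one. For dimension $d\ge3$ and index $1\le k\le d-1$, we construct a single energy with Lipschitz Hessian on which, for every choice of the parameters, an open set of points started at rest is attracted to a linearly stable periodic orbit. For fixed overdamped parameters and a given distribution of the starting point, we construct an energy on which A-HiSD misses the saddle point with probability arbitrarily close to one. In the plane, by contrast, we prove global convergence when the damping is bounded below and $L/\mu$ is close enough to one.

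## 1 Introduction

Saddle points of an energy describe transitions between its stable states. Surface walking methods, such as the gentlest ascent dynamics [4], locate them by reversing the force along the unstable directions of the Hessian. The HiSD method [14] does so for a prescribed Morse index $k$.

Luo, Zheng and Zhang [10] added momentum to HiSD and proved two results. Under suitable conditions, the linearly stable steady states of A-HiSD are the index-$k$ saddle points. With exact eigenvectors, the discrete method converges near such a point at the rate $1-\mathcal O(\kappa^{-1/2})$, where $\kappa=L/\mu$. Further convergence and stability results for saddle dynamics with momentum appear in [5, 12].

The natural setting for a global theorem is the class of uniformly nondegenerate energies [13], for which the spectral assumption of [10] holds on the whole space. There HiSD converges from every point. The heavy ball equation for a strongly convex energy converges for every damping, and for cocoercive forces it converges once the damping is large enough [1]. One might therefore expect A-HiSD to converge globally, at least for strong damping or small $\kappa$.

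The closest counterexamples that we know do not address this question. Levitt and Ortner [9] found cycling of saddle dynamics near crossings of Hessian eigenvalues, which uniform nondegeneracy excludes. The heavy ball cycles of [6, 8] come from the finite step size and disappear in continuous time.

In this paper, we prove three results for continuous A-HiSD with exact eigenvectors.

- If $d\ge3$, $1\le k\le d-1$ and $\kappa>1$, a single energy has spurious stable cycles for all parameters. Each is reached from rest from an open set (Theorem 2). The trapping persists for small time steps and for fast eigenvector dynamics (Corollary 1).
- In the same range, and for fixed overdamped parameters, no distribution of starting points at rest guarantees a positive probability of success uniformly over the class (Theorem 3).
- If $d=2$, the damping is bounded below and $\kappa$ is close enough to one, then A-HiSD converges globally. No bound on third derivatives is needed (Theorem 4).

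Thus the classification of stable steady states in [10] does not extend to attractors, and spectral bounds cannot make its convergence theorem global.

The mechanism is as follows. A curve in $\mathbb R^3$ has codimension two, so the Hessian eigenvectors can be rotated about it while the eigenvalues barely change. This turns the reflected force into a centripetal one, and a small modulation of the eigenvalues pays for the friction. The logarithmic cutoff behind the rotation is known; see John [7] and the local flexibility theorem of Bär and Hanke [3].

Section 2 fixes the setting. Section 3 constructs a stable cycle, and Section 4 leads trajectories into it. Section 5 treats the plane, and Section 6 concludes.

## 2 Formulation of the problem

### 2.1 Review of HiSD and A-HiSD

Let $\mathcal F^{d,k}_{\mu,L}$ consist of the $C^\infty$ functions on $\mathbb R^d$ whose Hessian has, at every point, $k$ eigenvalues in $[-L,-\mu]$ and $d-k$ in $[\mu,L]$. By Hadamard's global inverse theorem, $\nabla E$ is then a diffeomorphism and
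$$\mu|x-x'|\le|\nabla E(x)-\nabla E(x')|\le L|x-x'|. \tag{1}$$
So $E$ has exactly one critical point $x^*$.

Put $S(x)=I-2\sum_{i\le k}v_iv_i^\top$, where the $v_i$ are orthonormal eigenvectors for the negative eigenvalues of $\nabla^2E(x)$, as in [10, Assumption 2]. The matrix $S$ is smooth, and $\nabla^2E\,S\succeq\mu I$. Hence the HiSD $\dot x=-S\nabla E$ satisfies
$$|\nabla E(x(t))|\le e^{-\mu t}|\nabla E(x(0))|$$
from every starting point.

The continuous A-HiSD, with $\alpha_1,\alpha_2>0$, is
$$\ddot x+\alpha_1\dot x+\alpha_2S(x)\nabla E(x)=0. \tag{2}$$
Its discretization in [10], with $\beta=\alpha_2\Delta t^2$ and $\gamma=1-\alpha_1\Delta t$, is
$$x^{(n+1)}=x^{(n)}-\beta S(x^{(n)})\nabla E(x^{(n)})+\gamma(x^{(n)}-x^{(n-1)}),\qquad x^{(-1)}=x^{(0)}. \tag{3}$$

A *stable cycle* is a nonconstant periodic solution whose Poincaré map has all its multipliers inside the unit circle. Convergence to a stable cycle is an open condition on the initial state and the parameters.

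### 2.2 Scalings and an invariant cone

Write $E=\bar\mu\Phi$ and rescale time. Then (2) becomes
$$\ddot x+\alpha\dot x+S\nabla\Phi=0,\qquad \alpha=\alpha_1/\sqrt{\alpha_2\bar\mu}. \tag{4}$$
The dilation $\Phi\mapsto r^2\Phi(\cdot/r)$ multiplies solutions by $r$. It preserves $\alpha$ and the range of the Hessian.

To zoom in at a point $x_c$, choose $\rho,G>0$ and write
$$x=x_c+\rho GX,\qquad \Phi(x)=\text{const}+G\langle g_0,x-x_c\rangle+\rho^2G^2\Psi(X).$$
The Hessians of $\Phi$ and $\Psi$ agree. With time measured in units of $\sqrt\rho$, equation (4) reads
$$\ddot X+a\dot X+S(X)\big(g_0+\rho\nabla\Psi(X)\big)=0,\qquad a=\alpha\sqrt\rho. \tag{5}$$

If $\alpha^2>4\sup\|\nabla^2\Phi\|$, then the cone
$$\alpha|\dot x|\le2|\nabla\Phi(x)| \tag{6}$$
is forward invariant under (4). Indeed, on its boundary the derivative of $\alpha|\dot x|-2|\nabla\Phi|$ is at most $(4\|\nabla^2\Phi\|/\alpha-\alpha)|\nabla\Phi|$.

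## 3 Linear stability analysis of a spurious cycle

We work in $\mathbb R^3$ with $k=1$. Write $R_v=I-2vv^\top$ for a unit vector $v$, and $B_r$ for the open ball of radius $r$ about the origin. The first lemma is a simple case of local flexibility [3].

**Lemma 1.** *Let $\Gamma$ be a point or a compact smooth embedded curve. Let $\varphi_s$, $0\le s\le1$, be a smooth family of functions near $\Gamma$ with $\varphi_0=0$. Suppose that $\varphi_s$ and $\nabla\varphi_s$ vanish on $\Gamma$, and that $\varphi_s=0$ near the endpoints if $\Gamma$ is an arc.*

*For every $\eta>0$ there is a smooth $\varphi$ that equals $\varphi_1$ near $\Gamma$ and is supported within distance $\eta$ of $\Gamma$. At each point of its support, $\nabla^2\varphi$ is within $\eta$ of the value of some $\nabla^2\varphi_s$ at the nearest point of $\Gamma$.*

*Proof.* Let $r$ be the distance to $\Gamma$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $s(r)=\chi(\epsilon\log(r_0/r))$ and $\varphi=\varphi_{s(r)}$.

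We have $\nabla s=O(\epsilon/r)$ and $\nabla^2s=O(\epsilon/r^2)$. Also $\partial_s\varphi_s$ and $\partial_s^2\varphi_s$ are $O(r^2)$, and $\nabla\partial_s\varphi_s=O(r)$. Therefore $\nabla^2\varphi=(\nabla^2\varphi_s)|_{s=s(r)}+O(\epsilon)$. Take $r_0$ and $\epsilon$ small. ∎

Use cylindrical coordinates $X=e_2+re_r+ze_3$, where $e_r=(\cos\theta,\sin\theta,0)$. A prime denotes $d/d\theta$, and $\tau=e_r'$. The circle $\Gamma=\{r=1,z=0\}$ passes through the origin with tangent $e_1$. Put
$$Q(X)=\tfrac12|X|^2-X_3^2,\qquad g_\epsilon=\epsilon e_1+\sqrt{1-\epsilon^2}\,e_3 .$$

**Theorem 1.** *Fix $\alpha>0$ and a small $\epsilon>0$. For every sufficiently small $\rho>0$ there is a smooth $\Psi$, equal to $Q$ outside $B_3$, with the following properties.*

1. *At each point, $\nabla^2\Psi=R_v+O(\epsilon)$ with an absolute constant. Here $v=e_3$ at distance at least $\epsilon$ from $\Gamma$, and $v\perp\tau$ elsewhere.*
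2. *Equation (5) with $g_0=g_\epsilon$ has a stable cycle.*
3. *Some solution $X(t)$, $t\ge0$, has initial state within $\epsilon$ of $(0,e_1)$, stays in $B_3$ and converges to this cycle. The ray $X(0)-[0,\infty)\dot X(0)$ meets neither the cycle nor $X((0,\infty))$.*

*Proof.* **Step 1: the desired force.** For $|b|\le\epsilon^2$ put $c=\sqrt{1-b^2}$ and
$$W=-b\theta+c(r-1)+\frac{b^2}{2c}(r-1)^2+z^2,\qquad u=g_\epsilon-\nabla W.$$
The function $W$ is multivalued, but $u$ is single-valued and its Jacobian $Du$ is symmetric. Let $\xi$ denote the normal displacement from $\Gamma$. We have
$$2\langle u,g_\epsilon\rangle-|u|^2=1-|\nabla W|^2=O(|\xi|^2),$$
so that
$$R_{u/|u|}\,g_\epsilon=\nabla W+O(|\xi|^2). \tag{7}$$
On $\Gamma$,
$$\langle u,\tau\rangle=b-\epsilon\sin\theta,\qquad \langle u,e_r\rangle=\epsilon\cos\theta-c,\qquad u_3=\sqrt{1-\epsilon^2}.$$
In particular, $|u|^2=2+O(\epsilon)$ and $\langle u,u'\rangle=O(\epsilon)$.

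**Step 2: the derivatives of $\Psi$ on $\Gamma$.** We take the Hessian to be
$$H=\sigma I-m\,uu^\top,\qquad m=1+\frac{2b}{\epsilon}\sin\theta .$$
Direct integration over $[0,2\pi]$ gives
$$\oint m\langle u,\tau\rangle=\oint m\langle u,\tau\rangle\cos\theta=0. \tag{8}$$
Hence the vector $\oint m\langle u,\tau\rangle u$ has no $e_3$ component.

Define $\sigma$ by $\sigma(0)=1$ and
$$\sigma'=m'|u|^2+m\langle u,u'\rangle+\nu\langle u,\tau\rangle,\qquad
\nu=\epsilon^{-2}\langle u,\tau\rangle(p_0+p_1\cos\theta+p_2\sin\theta). \tag{9}$$
The constants $p_i$ are chosen so that
$$\oint\sigma'=0,\qquad \oint\sigma'e_r=-\oint m\langle u,\tau\rangle u. \tag{10}$$
These are three linear equations with right-hand sides $O(\epsilon)$. Their matrix is the Gram matrix of $1,\cos\theta,\sin\theta$ for the weight $(b/\epsilon-\sin\theta)^2$, which is uniformly invertible. Thus $\sigma$ is periodic, and $\sigma-1=O(\epsilon)$ in $C^2$.

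By (10) and integration by parts, $\oint H\tau=0$. So $q'=H\tau$ has periodic solutions. By (8),
$$\oint\langle q,\tau\rangle=-\oint\langle H\tau,e_r\rangle=\oint m\langle u,\tau\rangle\langle u,e_r\rangle=0,$$
so $f'=\langle q,\tau\rangle$ has periodic solutions too. Since $H\tau=\tau+O(\epsilon)$, we can choose them so that $q-\nabla Q$ and $f-Q$ are $O(\epsilon)$ in $C^2(\Gamma)$.

Let $K=-m|u|^2Du+\nu\,uu^\top$, a symmetric matrix. Because $Du\,\tau=u'$, equation (9) says exactly that $K\tau=H'u$. Hence there is a smooth symmetric 3-tensor $T$ on $\Gamma$ with
$$T(\tau,\cdot,\cdot)=H',\qquad T(u,\cdot,\cdot)=K.$$
These conditions fix all but one entry of $T$ in the basis $\tau,u,\tau\times u$, and we set that entry to zero.

Near $\Gamma$ define
$$\Psi_b=f+\langle q,\xi\rangle+\tfrac12\langle H\xi,\xi\rangle+\tfrac16T(\xi,\xi,\xi).$$
The relations $f'=\langle q,\tau\rangle$, $q'=H\tau$ and $H'=T(\tau,\cdot,\cdot)$ show that its first three derivatives on $\Gamma$ are $q$, $H$ and $T$.

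We have $Hu=\lambda u$ with $\lambda=\sigma-m|u|^2=-1+O(\epsilon)$. Moreover,
$$K+(H-\lambda I)Du=u\,l^\top,\qquad l=\nu u-m\,Du\,u .$$
It follows that $\nabla^2\Psi_b\,u=(\lambda+\langle l,\xi\rangle)u+O(|\xi|^2)$. The negative eigenvalue is simple, so its eigenvector is $u/|u|+O(|\xi|^2)$. With (7), this gives
$$Sg_\epsilon=\nabla W+O(|\xi|^2). \tag{11}$$

**Step 3: extension to $\mathbb R^3$.** Cut off the function $(f-Q|_\Gamma)+\langle q-\nabla Q|_\Gamma,\xi\rangle$ to the tube $|\xi|<1/2$ and add it to $Q$. The resulting $\Psi^0$ has Hessian $R_{e_3}+O(\epsilon)$ and agrees with $\Psi_b$ to first order on $\Gamma$. Put
$$v_s=\cos\tfrac{\pi s}4\,e_3-\sin\tfrac{\pi s}4\,e_r,\qquad \psi_s=\xi_3^2-\langle v_s,\xi\rangle^2,\qquad \varphi_s=\psi_s+s(\Psi_b-\Psi^0-\psi_1).$$
Since $H=R_{v_1}+O(\epsilon)$, the Hessian of $\Psi^0+\varphi_s$ on $\Gamma$ is $R_{v_s}+O(\epsilon)$. Lemma 1 gives $\Psi=\Psi^0+\varphi$ with property 1. One cutoff serves all $b$, so $\Psi=\Psi_b$ in a tube independent of $b$.

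**Step 4: stability.** Keep $\epsilon$ fixed and regard $a,b,\rho$ as independent parameters. Let $\ell=r^2\dot\theta$. For $\rho=0$, equation (5) agrees up to $O(|\xi|^2)$, by (11), with
$$\dot\ell=-a\ell+b,\qquad \ddot r+a\dot r=\ell^2r^{-3}-c-\frac{b^2}{c}(r-1),\qquad \ddot z+a\dot z=-2z. \tag{12}$$
If $a=b/\sqrt c$, the circle $r=1$, $z=0$, $\ell=\sqrt c$ is an exact solution, of period $t_*=2\pi/\sqrt c$. Its linearization is block triangular. The multipliers are $e^{-at_*}$ and two complex pairs of modulus $e^{-at_*/2}$. At $a=b=0$ they are the five distinct numbers
$$1,\qquad e^{\pm2\pi i\sqrt3},\qquad e^{\pm2\pi i\sqrt2}.$$

Let $\mathcal P$ be the Poincaré map of (5) on $\theta=0$. Set $\ell=\sqrt c$ and solve $\mathcal P-\mathrm{id}=0$ for the unknowns $(r,\dot r,z,\dot z,b)$, near the circle at $a=b=\rho=0$. By (12), the $\ell$ component has derivative $2\pi$ in $b$ and zero in the other unknowns. The remaining $4\times4$ block is invertible.

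The implicit function theorem gives a solution that is smooth in $(a,\rho)$. By uniqueness, it is the circle above when $\rho=0$. Simple multipliers vary smoothly, so for $a>0$ their moduli are at most $e^{-\pi a}+O(\rho)$. This is less than one when $a=\alpha\sqrt\rho$ and $\rho$ is small, which proves property 2.

For property 3, take a state on the cycle at which $X_2$ is least, and decrease $X_2$ slightly. The resulting solution stays near the cycle and converges to it. Restart the clock at the last time when its $X_2$ coordinate is least. The state is then near $(0,e_1)$, and $\dot X_2(0)\ge0$. So the ray lies in $\{X_2\le X_2(0)\}$, whereas the later trajectory and the cycle lie in $\{X_2>X_2(0)\}$. ∎

## 4 Global non-convergence analysis of A-HiSD

### 4.1 Guiding a trajectory

Let $\mathcal A_\delta$ be the set of symmetric $3\times3$ matrices at operator distance less than $\delta$ from some $R_v$. Fix a small $\delta$, and suppose that $\nabla^2\Phi\in\mathcal A_\delta$ everywhere.

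Along a curve $x(t)$, let $g=\nabla\Phi$ and $H=\nabla^2\Phi$, and let $(\lambda,n)$ be the negative eigenpair of $H$. Put
$$\tau=\dot x/|\dot x|,\qquad w=(H-\lambda I)\tau,\qquad F=-\ddot x-\alpha\dot x.$$
We call a $C^1$, piecewise $C^2$ arc *guided* if
$$\dot x\ne0,\qquad|\langle n,\tau\rangle|<\delta,\qquad\langle F-g,w\rangle=0,\qquad|F|\le|g|. \tag{13}$$
When $w$ is parallel to $\tau$, this describes a bead sliding on a wire. The same definition applies to (5).

**Lemma 2.** *Let $x:[0,\infty)\to\mathbb R^3$ be a $C^1$ curve that is guided on $[t_0,t_1]$, solves (4) elsewhere and converges to a stable cycle. Suppose that each point of $x([t_0,t_1])$ is visited only once and is not on the cycle.*

*Then $\Phi$ can be changed in an arbitrarily small neighborhood of this arc so that the solution with the same initial state converges to the same cycle. This solution stays arbitrarily close to the closure of the curve. The new Hessian lies in $\mathcal A_{C_0\delta}$, where $C_0\geq1$ is an absolute constant.*

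*Proof.* We have $w\perp n$ and $w=2\tau+O(\delta)$. Put
$$v_\vartheta=\cos\vartheta\,n+\sin\vartheta\,\frac{w\times n}{|w|},\qquad p_\vartheta=\frac{\tau\times v_\vartheta}{|\tau\times v_\vartheta|}.$$
The symmetric matrix $H-\lambda I-ww^\top/\langle w,\tau\rangle$ annihilates $\tau$ and $n$. It therefore equals $\omega\,p_0p_0^\top$, with $\omega=2+O(\delta)$. Define
$$H_\vartheta=\lambda I+\frac{ww^\top}{\langle w,\tau\rangle}+\omega\,p_\vartheta p_\vartheta^\top .$$
Then
$$H_0=H,\qquad H_\vartheta\tau=H\tau,\qquad H_\vartheta v_\vartheta=\lambda v_\vartheta,\qquad H_\vartheta=R_{v_\vartheta}+O(\delta).$$

Consider the control system $\ddot x+\alpha\dot x+R_{v_\vartheta}g=0$. As $\vartheta$ varies, $R_{v_\vartheta}g$ traces the circle $\{|F|=|g|,\ \langle F-g,w\rangle=0\}$. By (13), a guided arc is a trajectory of the convexified system.

For a smooth system with compact control set, the Filippov–Ważewski theorem [2] approximates such a trajectory uniformly by trajectories of the original system with the same initial state. After approximating the controls in $L^1$, we may take them to be $\vartheta_j\in C_c^\infty(t_0,t_1)$. Continue the resulting curves $x_j$ by (4) outside $[t_0,t_1]$.

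Then $x_j\to x$ in $C^1$ on bounded intervals. For large $j$, the curve $x_j$ stays near the cycle after a fixed time and converges to it. Hence its arc over $[t_0,t_1]$ is still embedded, visited only once and disjoint from the cycle. Fix such a $j$ and apply Lemma 1 to
$$\varphi_s(x_j(t)+\xi)=\tfrac12\big\langle(H_{s\vartheta_j(t)}-H)\xi,\xi\big\rangle,\qquad\xi\perp\tau,$$
with the support so thin that it misses the rest of the curve and the cycle. On the arc, the gradient is unchanged and the Hessian becomes $H_{\vartheta_j(t)}$. So $x_j$ solves (4) for the new energy. ∎

Write $x=(Y,y)\in\mathbb R^2\times\mathbb R$, and fix the background energy
$$\Phi_0=\tfrac12(|Y|^2-\lambda_0y^2),\qquad 1<\lambda_0<1+\delta/2 .$$
For $\Phi_0$, equation (4) reads $\ddot Y+\alpha\dot Y+Y=0$ and $\ddot y+\alpha\dot y+\lambda_0y=0$. The next lemma captures a particle that moves slowly and perpendicularly to the gradient.

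**Lemma 3.** *Let $x_j\to x_\infty\ne0$, $0\ne p_j\to0$ and $p_j/|p_j|\to\tau_\infty$, where $x_\infty$ and $\tau_\infty$ are orthogonal vectors in the plane $y=0$. For large $j$ there are an energy $\Phi$ with Hessian in $\mathcal A_\delta$ and a curve with initial state $(x_j,p_j)$ that satisfy the hypotheses of Lemma 2 with $t_0=0$.*

*The support of $\Phi-\Phi_0$, the cycle and the curve for $t>0$ lie within $o(1)$ of $x_j$, in the half-space $\langle x-x_j,p_j\rangle>0$.*

*Proof.* Use the orthonormal basis with $e_1=\tau_\infty$, $e_3=x_\infty/|x_\infty|$ and $e_2$ along the $y$ axis. Lemma 1 at a point, followed by a dilation, gives
$$\Psi_1(X)=\tfrac12|X|^2-\langle n(|X|),X\rangle^2,\qquad n\perp e_1,$$
with Hessian in $\mathcal A_{\delta/2}$, equal to $Q$ on $B_5$ and to $\Phi_0$ outside some $B_\Lambda$. On the $e_1$ axis its Hessian is $I-2nn^\top$, which fixes $e_1$.

Fix a small $h_0>0$. For $|h|\le h_0$, let $\gamma_h$ be the graph
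$$X_2=0,\qquad X_3=h\chi(X_1),\qquad-\Lambda-2\le X_1\le0.$$
Here $\chi$ is smooth, equals $1$ near $-\Lambda-2$ and vanishes for $X_1\ge-\Lambda-1$. Along $\gamma_h$ we have $\nabla^2\Psi_1\,\tau=\tau$.

In the rest of the proof, $o(1)$ denotes errors that become arbitrarily small, uniformly in $h$, when we first take $\epsilon$ small and then $j$ large. Zoom in with
$$\rho=\frac{|p_j|^2}{|\nabla\Phi_0(x_j)|^2},\qquad x_c=x_j-\rho|\nabla\Phi_0(x_j)|\,(-\Lambda-2,0,h),\qquad Gg_0=\nabla\Phi_0(x_c),\quad|g_0|=1.$$
The initial state becomes $((-\Lambda-2,0,h),e_1)+o(1)$.

Choose a rotation $O=I+o(1)$, continuous in $h$, with $Og_\epsilon=g_0$. Let $\Psi_2$ be the function of Theorem 1 for this $\rho$. Using a fixed cutoff between $B_4$ and $B_5$, join $\Psi_2(O^\top X)$ inside to $\Psi_1$ outside. The resulting $\Psi$ has Hessian in $\mathcal A_\delta$ and carries the rotated stable cycle.

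Let $(X_*,V_*)$ be the rotated initial state from property 3. Deform $\gamma_h$ by $o(1)$ in $C^2$, continuously in $h$, so that:

- it begins at the given position with the given direction;
- it ends at $X_*$, and its part in $B_3$ lies on the ray $X_*-[0,\infty)V_*$.

On the deformed curve, $\nabla^2\Psi\,\tau=\tau+o(1)$. Within the thin tube of Theorem 1 this follows from property 1, because the curve meets that tube only near the origin. Thus $w/|w|=\tau+o(1)$, $\langle n,\tau\rangle=o(1)$ and $g=e_3+o(1)$.

Let $s$ be arclength and $V$ the speed. The equality in (13) is the scalar equation
$$\frac{d}{ds}\frac{V^2}2=-aV-\frac{\langle g+V^2\,d\tau/ds,\,w\rangle}{\langle\tau,w\rangle}=-\langle e_3,\tau\rangle+o(1).$$
Its solution with the given initial speed satisfies $V^2=1+2(h-X_3)+o(1)$. Also $|F|=O(h_0)+o(1)<|g|$, so the arc is guided.

The final value of $V^2$ is $1+2h+o(1)$ and is continuous in $h$. It therefore equals $|V_*|^2$ for some $h$. For this $h$, continue from $(X_*,V_*)$ by (5). Property 3 gives the required disjointness. The last assertion holds because $\rho\to0$ and $B_\Lambda$ lies ahead of the initial point. ∎

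Call $\Phi$ a *modification* if its Hessian lies in $\mathcal A_{C_0\delta}$ and $\Phi-\Phi_0$ is smooth with compact support in $\mathbb R^3\setminus\{0\}$. Call a solution *captured* if it converges to a stable cycle and keeps a positive distance from the origin. Put
$$\Sigma=\{(x,\dot x):|x|=1,\ \alpha|\dot x|\le2|\nabla\Phi_0(x)|\}.$$

**Lemma 4.**

*(a) For every $\alpha>0$, some modification captures a solution that starts at rest.*

*(b) If $\alpha^2>4(1+C_0\delta)$, every state in $\Sigma$ is captured by some modification with $\Phi-\Phi_0$ supported in $B_1$.*

*Proof.* We construct curves that solve (4), except possibly for a final guided arc that is visited only once. Their terminal states $(x_j,p_j)$ will be as in Lemma 3. In a fixed neighborhood of $x_\infty$, the energy will equal $\Phi_0$ and all earlier points will satisfy $\langle x-x_j,p_j\rangle<0$. Lemma 3 then extends such a curve without disturbing its past, and one application of Lemma 2 captures the solution. We use two operations.

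*Torque.* Suppose that $Y=s(t)e$ with $s\dot s\ne0$ on a piece of trajectory that is traversed once. Near this piece add $\epsilon\chi(\langle Y,e\rangle)\langle Y,e^\perp\rangle$ to the energy, where $\chi\ge0$ is a bump function, and cut it off away from the piece. The Hessian remains block diagonal near the piece, so $S$ is unchanged there. The angular momentum $J=Y\wedge\dot Y$ satisfies
$$\dot J+\alpha J=-\epsilon s\chi(s)+O(\epsilon^2).$$
Hence $J\ne0$ afterwards if $\epsilon$ is small.

*Sliding.* Suppose that $\alpha\ge2$ and $J(t_0)\ne0$. Write the tangent line of $Y$ at $t_0$ as $Y_\infty+se$, where $|e|=1$ and $0\ne Y_\infty\perp e$. Assume that
$$0<-\dot s<\alpha s/2\quad\text{at }t_0. \tag{14}$$
Continue along this line with $\ddot s+\alpha\dot s+s=0$, and let $y$ keep its equation. The ratio $\nu=-\dot s/s$ solves $\dot\nu=\nu^2-\alpha\nu+1$. So (14) persists, and $s$ decreases to zero.

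Here $F=(se,\lambda_0y)$, $g=(Y,-\lambda_0y)$ and $w\parallel(e,0)$. The arc is therefore guided as long as $|\dot y/\dot s|<\delta$. If also $\dot y/\dot s\to0$, its late states satisfy Lemma 3 with $x_\infty=(Y_\infty,0)$. The half-space condition holds because all tangents of the arc are nearly parallel.

(a) Start at rest at $(e,0)$ and apply a small torque near $(e/2,0)$. Then $y\equiv0$. If $\alpha\ge2$, condition (14) holds just after the torque, and we slide.

If $\alpha<2$, the unperturbed solution has a first turning point $x_\infty$ on the other side of the origin. Near it, the perturbed $|Y|$ has a local maximum. There $\dot Y\perp Y$, and the speed $|J|/|Y|$ is nonzero and tends to zero with $\epsilon$. The component of $Y$ along this velocity solves the linear equation and vanishes at that instant. It is therefore negative during a fixed preceding time interval, which gives the half-space condition.

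(b) By (6), the solution never meets the origin. For the overdamped linear flow, $|x|$ eventually decreases strictly to zero. So we can place successive perturbations in $B_1$ on late pieces that are traversed once.

If $Y\equiv0$, add $\epsilon Y_1\chi(y)$ near such a piece. To first order in $\epsilon$, the first component of $S\nabla\Phi$ on the axis changes by $\epsilon$ times
$$\chi-\frac{2\lambda_0}{1+\lambda_0}\,y\chi'(y).$$
These functions form a subspace of codimension one in the test functions on the piece. The linear map from a forcing term to the outgoing pair $(Y_1,\dot Y_1)$ is onto $\mathbb R^2$, so it does not vanish on this subspace. Thus we can arrange that $Y\not\equiv0$. After a torque, if needed, we also have $J\ne0$.

Now $Y$ contains the slow mode $e^{-\nu_1t}$, where $\nu_1=(\alpha-\sqrt{\alpha^2-4})/2$. Since $\lambda_0>1$, both $y$ and $\dot y$ are $o(e^{-\nu_1t})$. For late $t_0$ the ratio $-\dot s/s$ is close to $\nu_1$, so (14) holds. During the slide, $|\dot s|\ge ce^{-\nu_1t}$ with $c>0$ independent of $t_0$. Hence $\dot y/\dot s$ is small and tends to zero. Finally, $|Y|$ decreases strictly, so for late $t_0$ the arc and its limit point avoid the earlier trajectory and perturbations. ∎

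### 4.2 Main results

**Theorem 2.** *Let $d\ge3$, $1\le k\le d-1$, $L>\mu>0$ and $M>0$. There is an $E\in\mathcal F^{d,k}_{\mu,L}$ with $M$-Lipschitz Hessian that has the following property. For all $\alpha_1,\alpha_2>0$, equation (2) has a stable cycle that attracts the solutions started at rest from a nonempty open set.*

*Proof.* First let $(d,k)=(3,1)$. Choose $\bar\mu\in(\mu,L)$ and $\delta$ with $\bar\mu(1\pm C_0\delta)\in[\mu,L]$.

By Lemma 4(a) and openness, each $\alpha>0$ has a neighborhood on which one modification captures an open set of rest states. After shrinking both sets, a single annulus about the origin contains these trajectories and the support of $\Phi-\Phi_0$.

Countably many such neighborhoods cover $(0,\infty)$. Dilate the corresponding modifications $\Phi_i$ so that their annuli are disjoint and tend to infinity, and their third derivatives are at most $M/\bar\mu$. Then
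$$E=\bar\mu\Big(\Phi_0+\sum_{i\ge1}(\Phi_i-\Phi_0)\Big)$$
has the stated property.

If $k\le d-2$, add $k-1$ terms $-\bar\mu x_i^2/2$ and $d-k-2$ terms $\bar\mu x_i^2/2$ in new variables. These variables are decoupled damped oscillators, so the cycles remain stable. If $k=d-1$, negate the index-one example, which leaves $S\nabla E$ unchanged. ∎

**Corollary 1.** *In Theorem 2, fix $\alpha_1,\alpha_2$, a compact subset $B$ of the open set, and a neighborhood $\mathcal U$ of the cycle.*

*(a) For small $\Delta t$, the iterates (3) from every $x^{(0)}\in B$ eventually remain in $\mathcal U$. With the same $\beta$ and with $\gamma=0$, they converge to $x^*$.*

*(b) Replace the exact eigenvectors in (2) by the eigenvector dynamics of [10] with exact Hessian products,*
$$\dot v_i=-\zeta\Big(I-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\Big)\nabla^2E(x)v_i,$$
*started from exact eigenvectors. For large $\zeta$, every solution started at rest in $B$ eventually remains in $\mathcal U$.*

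*Proof.* Choose a compact phase-space neighborhood $\mathcal N$ of the cycle from which positions stay in a compact subset of $\mathcal U$. For some $T$, the time-$T$ map sends $\mathcal N\cup(B\times\{0\})$ into the interior of $\mathcal N$. These properties survive uniformly small errors on $[0,T]$ and can then be iterated.

Scheme (3) is a consistent one-step method in the variables $x^{(n)}$ and $(x^{(n)}-x^{(n-1)})/\Delta t$. This proves the first claim in (a). For $\gamma=0$ and $\beta\le1/L$, the gradient norms $G_n$ satisfy
$$G_{n+1}\le\big(1-\beta\mu+\tfrac12M\beta^2G_n\big)G_n,$$
which proves the second.

In (b) the frame stays orthonormal. With $H=\nabla^2E(x)$, the projector $\Pi=\sum v_iv_i^\top$ satisfies
$$\dot\Pi=-\zeta\big[(I-\Pi)H\Pi+\Pi H(I-\Pi)\big].$$
For frozen $H$, the negative spectral projector is a linearly stable equilibrium with rate at least $2\mu\zeta$. So $\Pi$ tracks it within $O(1/\zeta)$ while $(x,\dot x)$ stays in a compact set. The force error is then $O(1/\zeta)$. ∎

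In the overdamped regime, the set of failing starting points can have almost full measure.

**Theorem 3.** *Let $d\ge3$, $1\le k\le d-1$, $L>\mu>0$ and $\alpha_1^2>4\alpha_2\mu$. Let $\pi$ be a Borel probability measure on $\mathbb R^d\setminus\{0\}$, and let $\eta>0$. There is an $E\in\mathcal F^{d,k}_{\mu,L}$, with Lipschitz Hessian and $x^*=0$, that has the following property. With $\pi$-probability at least $1-\eta$, the solution of (2) started at rest never enters a fixed neighborhood of $x^*$.*

*Proof.* By Fubini's theorem, the projection onto some three-dimensional subspace is nonzero $\pi$-almost surely. As in Theorem 2, it therefore suffices to treat $(d,k)=(3,1)$. Choose $\bar\mu$ and $\delta$ as there, with $\bar\mu$ so close to $\mu$ and $\delta$ so small that $\alpha^2>4(1+C_0\delta)$.

By Lemma 4(b) and compactness, finitely many modifications $\Phi_1,\dots,\Phi_N$ together capture all of $\Sigma$. For some $\Lambda>1$, each state in $\Sigma$ is captured by one of them within $\{1/\Lambda<|x|<\Lambda\}$. We may also assume that each $\Phi_i-\Phi_0$ is supported in $\{1/\Lambda<|x|<1\}$.

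Choose $r_0$ with $\pi(|x|\le r_0)\le\eta/2$, and put $r_j=r_0\Lambda^{-3j}$. In the shell $\{r_j/\Lambda<|x|<r_j\}$ we insert one of the $\Phi_i$, dilated by $r_j$.

Let $m_j$ be the probability of starting in $\{|x|>r_0\}$ and reaching $\{|x|=r_j\}$. This event, and the state at the first arrival, depend only on the shells before the $j$th. By (6), that state divided by $r_j$ lies in $\Sigma$. So some choice of $\Phi_i$ captures mass at least $m_j/N$ within $\{r_j/\Lambda<|x|<\Lambda r_j\}$.

The captured solutions meet no other shell afterwards and never reach radius $r_{j+1}$. Thus $m_{j+1}\le(1-1/N)m_j$. Stop after finitely many shells, once $m_j\le\eta/2$. ∎

**Remark 1.** The conditions $L>\mu$ and $1\le k\le d-1$ are necessary. If $L=\mu$, then (1) forces $E$ to be quadratic. If $k\in\{0,d\}$, then (2) is the heavy ball equation of a strongly convex function. In both cases every solution converges.

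## 5 Global convergence analysis in the plane

We now show that $d\ge3$ is necessary as well. The reason is that a planar reflection is determined by its value on one nonzero vector. We combine this fact with the passage from weak to strong convergence that is familiar from geometric rigidity [11].

**Lemma 5.** *Let $\Psi_j\in\mathcal F^{2,1}_{1,\kappa_j}$ with $\kappa_j\to1$ and $\nabla\Psi_j(0)=0$. Let $X_j$ solve (5) for $\Psi_j$ with $X_j(0)=0$, and suppose that $a$, $\rho$, $g_0$ and $\dot X_j(0)$ stay bounded.*

*Along a subsequence, these parameters converge, $\nabla\Psi_j$ converges locally uniformly to a reflection $R$, and $X_j\to X$ in $C^1_{\rm loc}$. The function $\dot X$ is locally Lipschitz, and*
$$\ddot X+a\dot X+Rg_0+\rho X=0\quad\text{almost everywhere on }\{\dot X\ne0\}. \tag{15}$$

*Proof.* The limits exist by Gronwall's inequality and the Arzelà–Ascoli theorem. By (1), the limit $R$ is an isometry fixing the origin, so it is linear. It is symmetric and traceless, being a distributional limit of Hessians whose traces tend to zero. Hence it is a reflection.

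The functions $\nabla^2\Psi_j(X_j)\dot X_j=\frac d{dt}\nabla\Psi_j(X_j)$ converge weakly in $L^2_{\rm loc}$ to $R\dot X$. Their moduli converge locally uniformly to $|\dot X|$, so the convergence is strong. Since $\|\nabla^2\Psi_j-S_j\|\le\kappa_j-1$, we get $(S_j(X_j)-R)\dot X\to0$ in $L^2_{\rm loc}$.

A symmetric traceless $2\times2$ matrix $A$ satisfies $|Av|=\|A\||v|$. So, along a further subsequence, $S_j(X_j)\to R$ almost everywhere on $\{\dot X\ne0\}$. This gives (15). ∎

Equation (15) still allows the limit curve to stand still. The next lemma rules this out.

**Lemma 6.** *There is an $\eta>0$ with the following property. Let $x$ solve (4) on $\mathbb R$ with $\Phi\in\mathcal F^{2,1}_{1,1+\eta}$. Put $V=|\dot x(t)|$ and $G=|\nabla\Phi(x(t))|$. If $0<(1+\alpha)V\le\eta G$, then $|\dot x(t')|\ge2V$ for some $t'$ with $|t'-t|\le3V/G$.*

*Proof.* Otherwise take counterexamples with $\eta\to0$, and zoom in at $x(t)$ with $\rho=V^2/G^2$. Lemma 5 gives a limit with $a=\rho=0$, $|g_0|=|\dot X(0)|=1$ and $|\dot X|\le2$ on $[-3,3]$.

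By (15), $\dot X(t)=\dot X(0)-tRg_0$ until this vector vanishes. On at least one side of $t=0$ its norm is at least $\sqrt{1+t^2}$, a contradiction. ∎

**Theorem 4.** *For every $\alpha_0>0$ there is a $\kappa_0>1$ with the following property. If $E\in\mathcal F^{2,1}_{\mu,L}$, $L/\mu\le\kappa_0$ and $\alpha_1\ge\alpha_0\sqrt{\alpha_2\mu}$, then every solution of (2) converges to $x^*$.*

*Proof.* Take $\bar\mu=\mu$. Suppose that (4) has nonconvergent solutions along a sequence with $\kappa_j\to1$ and dampings $\alpha\ge\alpha_0$. Put
$$\mathcal H=|\nabla\Phi(x)|^2+|\dot x|^2,\qquad\rho=(1+\alpha)^{-2}.$$
If $\alpha>3$, a nonconvergent solution eventually lies in the cone (6). Indeed, outside the cone $|\dot x|$ decays at rate at least $\alpha/2$, and $|\nabla\Phi|<\alpha|\dot x|/2$. In all cases, therefore, $(1+\alpha)|\dot x|\le4\sqrt{\mathcal H}$ at late times.

Since $\mathcal H\not\to0$, there is such a late time $t_j$ with
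$$\mathcal H(t_j+\sqrt\rho)\ge(1-\rho/j)\,\mathcal H(t_j)>0. \tag{16}$$
Zoom in at $x(t_j)$ with $G^2=\mathcal H(t_j)$. Lemma 5 applies, and $a\ge\alpha_0/(1+\alpha_0)$. The quantity $(\mathcal H/G^2-|g_0|^2)/\rho$ converges uniformly on $[0,1]$ to
$$\mathcal E=2\langle g_0,RX\rangle+\rho|X|^2+|\dot X|^2 .$$
By (15), $\dot{\mathcal E}=-2a|\dot X|^2$ almost everywhere; where $\dot X=0$, both sides vanish. By (16), $\mathcal E(1)\ge\mathcal E(0)$. Hence $\dot X\equiv0$ on $[0,1]$, and consequently $|g_0|=1$.

Thus $V_j=\max_{[0,1]}|\dot X_j|\to0$, while the norm of the rescaled force tends to one. Choose a time near $1/2$ at which $\dot X_j\ne0$, and apply Lemma 6 repeatedly. The speeds at least double at each step, so the time shifts sum to at most $8V_j$. For large $j$ all these times lie in $[0,1]$, and the doubling never stops. This contradicts $V_j<\infty$. ∎

## 6 Concluding remarks

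In three or more dimensions, momentum destroys the global convergence that continuous HiSD has on uniformly nondegenerate energies. Neither strong damping nor a condition number close to one restores it. A global theorem for A-HiSD must therefore use more than spectral bounds, for example a relation between the damping, the Lipschitz constant of the Hessian and the starting distance.

Our examples are consistent with the local theorem of [10]. Their third derivatives are very large relative to the distance from the saddle point, and we have not estimated this ratio or simulated them. They limit what can be proved and do not describe typical energies.

Two questions remain open. We do not know whether Theorem 3 holds for $\alpha_1^2\le4\alpha_2\mu$, where Theorem 2 gives only an open set of failing points. We also do not know whether strong damping suffices in the plane for every condition number.

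## References

1. H. Attouch, P.-E. Maingé, Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects. ESAIM Control Optim. Calc. Var. 17 (2011).
2. J.-P. Aubin, A. Cellina, *Differential Inclusions*. Springer (1984).
3. C. Bär, B. Hanke, Local flexibility for open partial differential relations. Comm. Pure Appl. Math. 75 (2022).
4. W. E, X. Zhou, The gentlest ascent dynamics. Nonlinearity 24 (2011).
5. Q. Du, B. Shi, Convergence analysis of the discrete constrained saddle dynamics and their momentum variants. arXiv:2601.22341.
6. B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
7. F. John, Rotation and strain. Comm. Pure Appl. Math. 14 (1961).
8. L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26 (2016).
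9. A. Levitt, C. Ortner, Convergence and cycling in walker-type saddle search algorithms. SIAM J. Numer. Anal. 55 (2017).
10. Y. Luo, X. Zheng, L. Zhang, Accelerated high-index saddle dynamics method for searching high-index saddle points. arXiv:2310.04656.
11. Yu. G. Reshetnyak, Liouville's theorem on conformal mappings for minimal regularity assumptions. Siberian Math. J. 8 (1967).
12. B. Shi, L. Zhang, X. Zheng, S. Zhu, Asymptotic stability of high-index saddle dynamics. arXiv:2611.09049.
13. H. Su, L. Zhang, J. Zhao, First-order optimization under uniform nondegeneracy: geometry, computation, and information. arXiv:2609.06946.
14. J. Yin, L. Zhang, P. Zhang, High-index optimization-based shrinking dimer method for finding high-index saddle points. SIAM J. Sci. Comput. 41 (2019).
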